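# Learning to steer with a fixed averaging window

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the ergodic bounded velocity follower problem with unknown drift rates $\theta_0<0<\theta_1$, the switching threshold can be learned by averaging past positions. The known guarantee uses windows of doubling length and a clipped estimator. We determine what the unclipped rule does when the window length $\Delta$ stays fixed. It has three phase transitions, at $|\theta_0|\theta_1\Delta=1/3$, $1$ and $5/3$. They separate transience, null recurrence, stability with infinite average cost, and stability with finite average cost. In the stable regimes the state has power tails with an explicit exponent. We obtain the regret asymptotics in every regime, including the critical cases. The results extend to arbitrary gains and to saturated proportional-integral control.

*2020 MSC:* Primary 93E15; secondary 93E35, 60J05, 60J60.

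*Key words:* bounded velocity follower problem, data-driven control, regret, integrator windup, heavy tails.

## 1 Introduction

Regret bounds in model-based reinforcement learning are often proved for algorithms that update more and more rarely and project their estimates onto a known compact set. Both devices allow the state to reach equilibrium between updates. A controller that is meant to stay responsive will instead update at a constant rate, and it may have no reliable bounds on the parameters.

The estimate and the state then form one dynamical system. This system can be unstable even though every frozen estimate gives a stable control. We describe this effect exactly for the position averaging rule of Ankirchner et al. (2024).

### 1.1 Problem formulation

Let $W$ be a Brownian motion and $\theta_0<0<\theta_1$. In the bounded velocity follower problem of Beneš, Shepp and Witsenhausen (1980), one steers
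$$dX_t=\beta_t\,dt+dW_t,\qquad \beta_t\in[\theta_0,\theta_1],$$
at running cost $X_t^2$. Put $b_0(y)=\theta_0$ for $y>0$ and $b_0(y)=\theta_1$ for $y\le0$. Ankirchner et al. (2024) show that $\beta_t=b_0(X_t-\delta)$ attains the minimal long-run average cost $\eta$, where
$$\delta=\frac1{2\theta_0}+\frac1{2\theta_1},\qquad \eta=\frac1{4\theta_0^2}+\frac1{4\theta_1^2}.$$
We measure a control by its expected regret
$$R(T)=\mathbb E\int_0^TX_t^2\,dt-\eta T .$$

When $\theta_0,\theta_1$ are unknown, those authors use a threshold $z_k$ on the window $[\tau_k,\tau_{k+1})$ and then compute
$$z_{k+1}=z_k-\frac1{\tau_{k+1}-\tau_k}\int_{\tau_k}^{\tau_{k+1}}X_t\,dt. \tag{1.1}$$
They prove $R(T)=O(\log T)$ when the windows double and $z_{k+1}$ is clipped to an interval known to contain $\delta$.

Under any fixed threshold the state is ergodic with exponential tails. One might therefore expect that (1.1), run with a fixed window and no clipping, merely adds an estimation variance to the average cost. We ask whether this is so, and how short the window may be.

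### 1.2 Structure of the paper and main contributions

Section 2 collects what we need from the full information problem. Section 3 states the results. For (1.1) with windows of length $\Delta$, the answer depends on $\omega=|\theta_0|\theta_1\Delta$. In the table, $c$ denotes a positive constant depending on the parameters.

| Window | State and threshold | $R(T)\sim$ |
|---|---|---|
| $\omega<1/3$ | transient | $(1-\omega)T^2/6$ |
| $1/3\le\omega<1$ | null recurrent | $(1-\omega)T^2/6$ |
| $\omega=1$ | null recurrent | $T^2/(9\log T)$ |
| $1<\omega<5/3$ | positive recurrent | $c\,T^{(7-3\omega)/2}$ |
| $\omega=5/3$ | positive recurrent | $c\,T\log T$ |
| $\omega>5/3$ | positive recurrent | $c\,T$ |

For $\omega>1$, both tails of the long-run law of $X$ are asymptotic to the same multiple of $x^{-3(\omega-1)}$. Thus no fixed window preserves the exponential tails. We prove these statements for every gain, for continuous updating, and for every feedback that saturates outside a bounded interval. We also show that with doubling windows the clipping can be dropped.

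Section 4 analyses the large oscillations responsible for the table. Section 5 contains the proofs of the main results.

### 1.3 Related literature

Pang, Yao and Yin (2026) obtain logarithmic regret for a Brownian reflection problem by position averaging. Like Ankirchner et al. (2024), they use doubling windows and a truncated estimator.

With continuous updating, our system is a double integrator with saturated linear feedback. Without noise it is globally stable for the standard saturation and every positive gain; see Tyan and Bernstein (1999). Chitour (2001) studies its response to deterministic disturbances, and Shi and Saberi (2002) show that it is not input-to-state stable. Stoorvogel, Weiland and Saberi (2004) and Stoorvogel and Saberi (2008) study the design of saturated feedbacks that keep the variance bounded under noise. To our knowledge, the exact stability boundaries, the tail exponent and the growth of the cost have not been determined before, for either continuous or sampled updating.

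The closest mechanism appears in Hairer (2009). For two coupled oscillators with quartic pinning, he compares the energy with a squared Bessel process. He finds a critical temperature and identifies the polynomial integrability of the invariant law up to an arbitrarily small error in the exponent. We borrow this picture. Here the dissipation occurs in short bursts whose size depends on the phase of the update clock, so the averaging needs a different proof.

Our test functions go back to Lamperti (1960), and state-dependent time steps are treated by Meyn and Tweedie (1994). Exact power tails for real-valued chains of Lamperti type are due to Denisov, Korshunov and Wachtel (2013). Our energy is not Markov, so we argue directly. Constant step sizes also produce heavy tails in stochastic gradient descent, through multiplicative noise (Gürbüzbalaban, Şimşekli and Zhu, 2021). In our setting the noise is additive and the drift of the state is bounded.

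## 2 The follower problem with full information

Write $a_0=|\theta_0|$ and $a_1=\theta_1$. Define $u_1,u_2$ by $u_1(0)=u_2(0)=0$ and
$$u_1'(y)=\frac1{2a_0a_1}-\frac y{b_0(y)},\qquad u_2'(y)=\frac y{a_0a_1}-\frac{y^2}{b_0(y)} .$$
These derivatives are locally Lipschitz, so Itô's formula applies. For $y\neq0$,
$$\tfrac12u_1''+b_0u_1'=-(y+\delta),\qquad \tfrac12u_2''+b_0u_2'=\eta-(y+\delta)^2. \tag{2.1}$$
Up to a constant, $u_2(\cdot-\delta)$ is the relative value function of Ankirchner et al. (2024). For every control,
$$R(T)=\mathbb E\int_0^T\big(\beta_t-b_0(X_t-\delta)\big)u_2'(X_t-\delta)\,dt+u_2(X_0-\delta)-\mathbb Eu_2(X_T-\delta). \tag{2.2}$$
The integrand is nonnegative because $u_2'(y)$ has the sign of $y$. For the optimal control it vanishes and the third moments of $X$ are bounded. Hence $R(T)$ differs by $O(1)$ from the regret against the optimally controlled process.

## 3 Learning without clipping

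Let $b:\mathbb R\to[\theta_0,\theta_1]$ be a Borel function with $b=b_0$ outside $[-r,r]$, for some $r\ge0$. Fix a gain $\gamma>0$ and a window length $\Delta>0$.

**Algorithm (Position averaging$(\gamma,\Delta)$)**

1. Choose $z_0\in\mathbb R$ and set $k=0$.
2. Apply the drift $b(X_t-z_k)$ on $[k\Delta,(k+1)\Delta)$.
3. Put $z_{k+1}=z_k-\gamma\int_{k\Delta}^{(k+1)\Delta}X_t\,dt$, increase $k$ by one and return to step 2.

Rule (1.1) is the case $b=b_0$, $\gamma=1/\Delta$.

Let $Q_t=-z_0/\gamma+\int_0^tX_u\,du$, so that $z_k=-\gamma Q_{k\Delta}$. With $[t]=\Delta\lfloor t/\Delta\rfloor$, the pair $S=(X,Q)$ solves
$$dX_t=\beta_t\,dt+dW_t,\qquad dQ_t=X_t\,dt,\qquad \beta_t=b\big(X_t+\gamma Q_{[t]}\big). \tag{3.1}$$
We include continuous updating as the case $\Delta=0$, $[t]=t$. By Girsanov's theorem, (3.1) has a weak solution, unique in law, from every initial state. Set
$$\lambda=\frac1\gamma-\frac\Delta2,\qquad \boxed{\ \alpha=6|\theta_0|\theta_1\lambda-3\ },\qquad \mu_T=\frac1T\int_0^T\mathbb P(S_t\in\cdot)\,dt .$$

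**Theorem 3.1.** *The following statements hold for every initial state.*

1. *(Transience.) If $\alpha<-2$, then $|S_t|\to\infty$ almost surely.*
2. *(Null recurrence.) If $-2\le\alpha\le0$, then $S$ almost surely visits every nonempty open set at arbitrarily large times, but $\mu_T(K)\to0$ for every compact $K$.*
3. *(Positive recurrence.) If $\alpha>0$, then $\mu_T$ converges on every Borel set to a probability measure $\mu$ that does not depend on the initial state. There is $A\in(0,\infty)$ such that*
$$\mu(X>x)\sim\mu(X<-x)\sim Ax^{-\alpha},\qquad x\to\infty.$$

*Proof.* See Section 5.2. ∎

**Theorem 3.2.** *As $T\to\infty$,*
$$R(T)\sim\begin{cases}|\alpha|T^2/18,&\alpha<0,\\ T^2/(9\log T),&\alpha=0,\\ c\,T^{2-\alpha/2},&0<\alpha<2,\\ 2A\,T\log T,&\alpha=2,\\ c\,T,&\alpha>2,\end{cases}$$
*where $c\in(0,\infty)$ depends only on $b,\gamma,\Delta$.*

*Proof.* See Section 5.3. ∎

For $\gamma=1/\Delta$ we have $\alpha=3(\omega-1)$, which gives the table. For continuous updating, the transitions occur at $\gamma/(|\theta_0|\theta_1)=6/5$, $2$ and $6$.

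The following heuristic explains the value of $\alpha$. After a large excursion the threshold overshoots, and $X$ swings between $v$ and $-v$ for some large $v$. Reversing the drift exactly at the zeros of $Q$ would conserve the amplitude. The feedback asks for the reversal $1/\gamma$ time units earlier, and waiting for the next update delays it by $\Delta/2$ on average. The net lead $\lambda$ lowers $v^2$ at rate $2a_0a_1\lambda$, while the noise raises it at rate $1$. Neither rate depends on $v$, and $3v^2$ resembles a squared Bessel process of dimension $-\alpha$.

Doubling windows outgrow these oscillations.

**Proposition 3.3.** *Let $\tau_0=0$ and $\tau_k=2^k$ for $k\geq1$. Rule (1.1), with feedback $b_0$ and no clipping, satisfies $R(T)\le C(1+\log T)$ for $T\ge1$. The constant depends only on $\theta_0,\theta_1,X_0,z_0$.*

*Proof.* See Section 5.4. ∎

## 4 Properties of the controlled process at large amplitude

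Define the energy
$$H(x,q)=2+x^2+2V(q),\qquad V(q)=a_0q^++a_1q^-,$$
and write $H_t=H(S_t)$. Since $V'=-b_0$ away from zero,
$$dH_t=(1+2D_t)\,dt+2X_t\,dW_t,\qquad D_t=X_t\big(\beta_t-b_0(Q_t)\big). \tag{4.1}$$
Let $h=\Delta$ if $\Delta>0$, and $h=1$ otherwise. For an initial state $s$ put
$$v=\sqrt{H(s)},\qquad \ell=\ell(s)=h\lceil v^{3/2}/h\rceil .$$
We study the block $[0,\ell]$. It contains many swings but is too short for the amplitude to change much.

All estimates in this section are uniform in $s$. A quantity is *negligible* if it is $O(v^{-n})$ for every $n$. Since $\beta$ is bounded, each moment of $\sup_{t\le\ell}H_t$ is bounded by a polynomial in $v$. By Cauchy–Schwarz, events of negligible probability therefore contribute negligibly to the expectations below. The same moment bound settles all estimates for bounded $v$, so we assume that $v$ is large.

Let $G$ be the event that $|W_t|\le v^{4/5}$ and $|\sqrt{H_t}-v|\le v^{4/5}$ for all $t\le\ell$.

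**Lemma 4.1.** *The probability of $G^c$ is negligible. On $G$ we have $\int_0^\ell|D_t|\,dt\le Cv^{3/2}$. For every $p\ge1$,*
$$\Big\|\sup_{t\le\ell}|H_t-v^2|\Big\|_p\le C_pv^{7/4}.$$

*Proof.* Let $\rho=\ell\wedge\inf\{t:\sqrt{H_t}\notin(v/2,2v)\}$. For $t\le\rho$, the argument of $b$ in (3.1) differs from $\gamma Q_t$ by at most $2v(1+\gamma\Delta)$. With $\kappa=(2+2\gamma\Delta+r)/\gamma$, this gives
$$\beta_t=b_0(Q_t)\quad\text{whenever }t\le\rho\text{ and }|Q_t|>\kappa v. \tag{4.2}$$

The band $\mathcal B=\{q:2V(q)\le v^2/8\}$ contains $[-\kappa v,\kappa v]$ and has length of order $v^2$. While $Q_t\in\mathcal B$ and $t\le\rho$, we have $v/3\le|X_t|\le2v$. So $Q$ is strictly monotone during each visit to $\mathcal B$. Every visit except possibly the first and last is a full traversal and lasts at least $cv$. Each visit spends at most $6\kappa$ time units in $[-\kappa v,\kappa v]$. Hence
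$$\int_0^\rho|D_t|\,dt\le Cv(1+\ell/v)\le Cv^{3/2}.$$

Up to $\rho$, the martingale in (4.1) has quadratic variation at most $16v^2\ell$. The Burkholder–Davis–Gundy inequality gives the moment bound with $\rho$ in place of $\ell$. By Markov's inequality, $\sup_{t\le\rho}|\sqrt{H_t}-v|\le v^{4/5}$ outside an event of negligible probability, and then $\rho=\ell$. The condition on $W$ fails with negligible probability because $\sqrt\ell=O(v^{3/4})$. ∎

**Lemma 4.2.** *Let $U$ be uniform on $[-1,1]$. For every integer $k\ge1$,*
$$\frac1\ell\,\mathbb E\int_0^\ell(X_t/v)^k\,dt=\mathbb EU^k+O(v^{-1/4}).$$

*Proof.* The polynomial $u^k-\mathbb EU^k$ has a primitive vanishing at both $-1$ and $1$. So there is a polynomial $\psi$ with
$$-\tfrac12\big((1-u^2)\psi(u)\big)'=u^k-\mathbb EU^k.$$
Write $u=X_t/v$. The process $Q_t\psi(X_t/v)/v$ has drift
$$u\psi(u)+\frac{Q_t\beta_t}{v^2}\psi'(u)+\frac{Q_t}{2v^3}\psi''(u).$$
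On $G$, (4.2) gives
$$Q_t\beta_t=-V(Q_t)+O(v)=-\tfrac12v^2(1-u^2)+O\big(v+|H_t-v^2|\big).$$
The drift is therefore $u^k-\mathbb EU^k+O(v^{-1}+v^{-2}|H_t-v^2|)$, while the process itself is $O(v)$. Integrate, take expectations and apply Lemma 4.1. ∎

The next lemma shows that a single swing randomizes the phase of the update clock.

**Lemma 4.3.** *Let $\Delta>0$, $a\in\{a_0,a_1\}$ and $t_0\ge1$. Let $\tilde\zeta$ be the first zero of $\tilde Q_t=a(t_0^2-t^2)/2+\int_0^tW_u\,du$. Uniformly over intervals $I$ of length at most $\Delta$,*
$$\mathbb P(\tilde\zeta\in I+\Delta\mathbb Z)=|I|/\Delta+O(t_0^{-1/2}).$$

*Proof.* Put $I_0=[t_0/2,2t_0]$. Outside an event of probability $O(e^{-ct_0})$, we have $\sup_{t\le2t_0}|W_t|\le at_0/4$. Then $\tilde Q$ is positive on $[0,t_0/2]$, strictly decreasing on $I_0$, and negative at $2t_0$. On $I_0$, the distribution function of $\tilde\zeta$ thus differs by $O(e^{-ct_0})$ from
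$$F(t)=\mathbb P(\tilde Q_t\le0)=\Phi(w(t)),\qquad w(t)=\frac{\sqrt3\,a\,(t^2-t_0^2)}{2t^{3/2}},$$
where $\Phi$ is the standard normal distribution function. On $I_0$ we have $0<w'\le Ct_0^{-1/2}$ and $|w''|\le Ct_0^{-3/2}$. Consequently
$$\sup_{I_0}F'+\int_{I_0}|F''|\le Ct_0^{-1/2}.$$

The function $g=1_{I+\Delta\mathbb Z}-|I|/\Delta$ has $O(t_0)$ jumps in $I_0$, so $\mathbb Eg(\tilde\zeta)=\int_{I_0}gF'+O(t_0e^{-ct_0})$. Since $g$ has a bounded primitive, integration by parts finishes the proof. ∎

**Lemma 4.4.** *We have $\ \ell^{-1}\,\mathbb E\int_0^\ell D_t\,dt=-a_0a_1\lambda+O(v^{-1/5})$.*

*Proof.* Let $\zeta_0$ be the first zero of $Q$. For $j\ge1$, let $\sigma_j$ be the first zero of $X$ after $\zeta_{j-1}$, and let $\zeta_j$ be the first zero of $Q$ after $\sigma_j$.

*Step 1: counting crossings.* Work on $G$. At each zero of $Q$ we have $|X|=v+O(v^{4/5})$. By Rolle's theorem, the $\zeta_j\le\ell$ are exactly the successive zeros of $Q$ in $[0,\ell]$.

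Suppose that $Q>0$ on $(t,t')\subset[0,\ell]$. This interval contains no full traversal of $\mathcal B$. By (4.2), $\beta=-a_0$ on it, apart from a set of measure $O(1)$. Hence
$$X_{t'}-X_t=-a_0(t'-t)+O(v^{4/5}).$$
The same holds with slope $a_1$ where $Q<0$. It follows that zero-free intervals have length at most $C_0v$ for some constant $C_0$. It also follows that successive zeros are alternately $2v/a_0+O(v^{4/5})$ and $2v/a_1+O(v^{4/5})$ apart. Thus $N=\#\{j\ge1:\sigma_j\le\ell-2C_0v\}$ satisfies
$$(a_0+a_1)\,vN=a_0a_1\ell\,\big(1+O(v^{-1/5})\big). \tag{4.3}$$
By (4.2), $D_t$ vanishes unless $t$ is within $3\kappa$ of a zero of $Q$ or of an endpoint of the block. Therefore
$$\int_0^\ell D_t\,dt=\sum_{j=1}^N\int_{\zeta_j-3\kappa}^{\zeta_j+3\kappa}D_t\,dt+O(v). \tag{4.4}$$

*Step 2: comparison with a free swing.* Let
$$E_j=\{\sigma_j\le\ell-2C_0v,\ v/2\le\sqrt{H_{\sigma_j}}\le2v\}\in\mathcal F_{\sigma_j}.$$
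On $G$, this event coincides with $\{j\le N\}$. On $E_j$, continue the process from time $\sigma_j$ with the same noise and the constant drift $b_0(Q_{\sigma_j})$. Call the result $(\tilde X,\tilde Q)$, and let $\tilde\zeta_j$ be the first zero of $\tilde Q$.

On $G\cap E_j$ the two processes agree until $\zeta_j-3\kappa$. For $|t-\zeta_j|\le3\kappa$ we therefore have $|\tilde Q_t-Q_t|\le C$. On the same interval, $Q$ changes sign and $|Q_t|\ge v|t-\zeta_j|/3$. Hence $\tilde\zeta_j=\zeta_j+O(1/v)$.

*Step 3: one crossing.* Work on $G\cap E_j$, and suppose that $Q$ crosses downwards. Within bounded distance of $\zeta_j$ we have $X_t=-v+O(v^{4/5})$, and so
$$X_t+\gamma Q_{[t]}=-\gamma v\big([t]-\tilde\zeta_j+1/\gamma\big)+O(v^{4/5}). \tag{4.5}$$

For $\Delta>0$, let $d_j\in[0,\Delta)$ be the waiting time from $\tilde\zeta_j-1/\gamma$ to the next point of $\Delta\mathbb Z$. Let $e_j$ be the indicator that $\tilde\zeta_j-1/\gamma$ lies within $C_1v^{-1/5}$ of $\Delta\mathbb Z$, where $C_1$ is a large constant. If $e_j=0$, then (4.5) shows that $\beta$ switches from $\theta_0$ to $\theta_1$ exactly at time $\tilde\zeta_j-1/\gamma+d_j$. For $\Delta=0$, put $d_j=e_j=0$. The same description of $\beta$ then holds outside a time interval of length $O(v^{-1/5})$.

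The function $b_0(Q_t)$ makes this switch at $\zeta_j$. Consequently
$$\int_{\zeta_j-3\kappa}^{\zeta_j+3\kappa}D_t\,dt=-(a_0+a_1)\,v\,\Big(\frac1\gamma-d_j+O(v^{-1/5}+e_j)\Big). \tag{4.6}$$
At an upward crossing both factors of $D$ change sign, so (4.6) holds there too.

*Step 4: expectations.* On $E_j$ we have $X_{\sigma_j}=0$ and $|Q_{\sigma_j}|\asymp v^2$. For $\Delta>0$, Lemma 4.3 applies conditionally on $\mathcal F_{\sigma_j}$ with $t_0\asymp v$, after a reflection if $Q_{\sigma_j}<0$. On $E_j$ it gives
$$\mathbb E[d_j\mid\mathcal F_{\sigma_j}]=\Delta/2+O(v^{-1/2}),\qquad \mathbb E[e_j\mid\mathcal F_{\sigma_j}]=O(v^{-1/5}).$$
Both relations are trivial for $\Delta=0$.

Multiply (4.6) by $1_{G\cap E_j}$ and take expectations. Since $d_j$ and $e_j$ are bounded, the factor $1_G$ can be removed and restored on the right at negligible cost. Summing over $j\le C\sqrt v$ and using (4.4), we obtain
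$$\mathbb E\int_0^\ell D_t\,dt=-(a_0+a_1)v\lambda\,\mathbb E[N1_G]+O(v^{3/2-1/5}).$$
Now apply (4.3). ∎

Call $f\in C^3([2,\infty))$ *of order $p$* if $|f^{(j)}(y)|\le C_fy^{p-j}$ for $j=1,2,3$. Define
$$Lf(s)=\frac{\mathbb E_sf(H_\ell)-f(H(s))}{\ell(s)},\qquad \mathcal Gf(y)=\frac23\,yf''(y)-\frac\alpha3f'(y).$$
We use $Lf$ for all measurable $f$ of polynomial growth. From now on, $\varepsilon=1/20$.

**Proposition 4.5.** *If $f$ is of order $p\in\mathbb R$, then for all $s$,*
$$|Lf(s)-\mathcal Gf(H(s))|\le C_pC_f\,H(s)^{p-1-2\varepsilon}.$$

*Proof.* Let $Z=H_\ell-v^2$. By (4.1) and Lemma 4.4,
$$\mathbb EZ=\ell\big(-\alpha/3+O(v^{-1/5})\big).$$
The finite variation part of $Z$ is $O(v^{3/2})$ in $L^2$ by Lemma 4.1. The martingale part has second moment $4\mathbb E\int_0^\ell X_t^2dt$. Lemmas 4.2 and 4.1 therefore give
$$\mathbb EZ^2=\ell v^2\big(4/3+O(v^{-1/4})\big),\qquad \mathbb E|Z|^3=O(\ell v^{4-1/4}).$$
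Expand $f$ to second order at $v^2$. On $G$ the remainder is at most $C_pC_fv^{2p-6}|Z|^3$, and the contribution of $G^c$ is negligible. ∎

Finally, put $T_0=0$ and $T_{n+1}=T_n+\ell(S_{T_n})$. These times are multiples of $h$, so $(S_{T_n})$ is a Markov chain. Let $P$ be its kernel.

**Lemma 4.6.** *Each $P(s,\cdot)$ is equivalent to Lebesgue measure. If $K$ is compact and $B$ has positive Lebesgue measure, then $\inf_{s\in K}P(s,B)>0$. In particular, the chain is Lebesgue irreducible and compact sets are small.*

*Proof.* Let $\mathbb P^0_s$ be the law with zero drift. Under it, $S_\ell$ is a nondegenerate Gaussian vector. Girsanov's theorem gives the equivalence, and Cauchy–Schwarz gives
$$\mathbb P_s^0(S_\ell\in B)^2\le e^{C\ell}P(s,B).$$
Since $\ell$ takes finitely many values on $K$, the infimum is positive. An irreducible chain has a small set of positive measure (Meyn and Tweedie, 2009, Theorem 5.2.2). Taking it as $B$ shows that $K$ is small. ∎

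## 5 Proofs of the main results

Put $\nu=1+\alpha/2$. Proposition 4.5 gives
$$L(y^p)=\tfrac23\,p(p-\nu)H^{p-1}+O(H^{p-1-2\varepsilon}). \tag{5.1}$$
We use three standard facts about irreducible chains whose compact sets are small (Meyn and Tweedie, 2009, Chapters 9, 10, 14 and 17).

* **(a)** If $f\ge0$ has compact sublevel sets and $Pf\le f$ outside a compact set, then the chain is Harris recurrent.
* **(b)** A Harris recurrent chain has an invariant measure $\pi$, unique up to a factor and finite on compact sets. If $g_1,g_2$ are $\pi$-integrable and $\pi(g_2)\neq0$, the ratio of their partial sums along the chain tends to $\pi(g_1)/\pi(g_2)$ almost surely.
* **(c)** If, in addition, $Pf-f\le-g+C1_K$ with $f\ge0$ continuous, $\inf g>0$ and $K$ compact, then $\pi(g)<\infty$.

### 5.1 The chain of blocks

For $T_n\le t<T_{n+1}$, set $n(t)=n$, $\hat S_t=S_{T_n}$ and $\hat H_t=H(\hat S_t)$. Let $M_p(t)=\mathbb E\hat H_t^p$. Since $T_{n+1}$ is known at time $T_n$, the index $n(t)$ is a bounded stopping time of the chain. For $f$ of order $p$, optional stopping yields
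$$\mathbb Ef(\hat H_t)=f(H_0)+\int_0^t\mathbb E\,Lf(\hat S_u)\,du+O\big(M_{p-1/4}(t)\big). \tag{5.2}$$
The error comes from the unfinished block, because $\ell|Lf|\le CH^{p-1/4}$.

If $p>0$ and $q<p$, then $M_q\le wM_p+C_w$ for every $w>0$. We use this to absorb lower moments. In particular, (5.1) and (5.2) give
$$M_1(t)\le C(1+t),\qquad M_2(t)\le C\big(1+\mathcal I(t)\big),\qquad\text{where }\ \mathcal I(t)=\int_0^tM_1(u)\,du. \tag{5.3}$$

Let $g_t$ be a nonnegative function of $(S_t,S_{[t]})$ of polynomial growth. Its block mean is $\bar g(s)=\ell^{-1}\mathbb E_s\int_0^\ell g_t\,dt$. Conditioning at the start of each block gives
$$\Big|\mathbb E\int_0^Tg_t\,dt-\int_0^T\mathbb E\bar g(\hat S_t)\,dt\Big|\le\mathbb E\big[(\ell\bar g)(\hat S_T)\big]. \tag{5.4}$$
For bounded $g$, the right side is $O(T^{3/4})$ by (5.3).

**Lemma 5.1.** *If $\alpha\ge-2$, the chain is Harris recurrent. The measure $m(ds)=\ell(s)\pi(ds)$ is finite exactly when $\alpha>0$. In that case, normalize $m$ to have mass one. Then $m(H^q)<\infty$ for $q<\nu-1$, and*
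$$J:=m\big(L(y^\nu)\big)\in(0,\infty).$$

*Proof.* For $f(y)=1+\log y-y^{-\varepsilon}$,
$$Lf=-\tfrac23\nu H^{-1}-\tfrac23\varepsilon(\varepsilon+\nu)H^{-1-\varepsilon}+O(H^{-1-2\varepsilon}).$$
Since $\nu\ge0$, this is negative for large $H$, so (a) applies. By Lemma 4.6, $\pi$ and $m$ are equivalent to Lebesgue measure. If $1\le p<\nu$, then (5.1) and (c) give $m(H^{p-1})<\infty$. This proves finiteness and the moment bounds for $\alpha>0$.

Now suppose only that $\nu\geq0$ and that $m$ is finite. Invariance gives $m(Lf)=0$ for bounded $f$. More generally,
$$m(Lf)=0\quad\text{if $f$ is of order $p$ and }m(H^{p-1})<\infty. \tag{5.5}$$
To see this, take a smooth $\chi$ equal to one on $[0,1]$ and zero on $[2,\infty)$. Define $f_\Lambda(2)=f(2)$ and $f_\Lambda'=f'\chi(\cdot/\Lambda)$. Each $f_\Lambda$ is bounded, and these functions are of order $p$ uniformly in $\Lambda$. Thus $|Lf_\Lambda|\le CH^{p-1}$. Since $Lf_\Lambda\to Lf$ pointwise, dominated convergence proves (5.5).

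Take $p=\max(\nu,1)$ and the increasing function $g(y)=y^p-y^{p-\varepsilon}$. By (5.1), $Lg$ is $m$-integrable and positive on $\{H>y_0\}$ for some $y_0\geq2$. Let $f=(g-g(y_0))^+$. On $\{H>y_0\}$ we have $Lf\ge Lg>0$. On the complement, $Lf>0$ by Lemma 4.6. Since $f-g$ is bounded,
$$m(Lg)=m(Lf)>0.$$
If $\nu\le1$, this contradicts (5.5) with $p=1$. If $\nu>1$, then (5.5) gives $m(L(y^{\nu-\varepsilon}))=0$, so $J=m(Lg)\in(0,\infty)$. ∎

**Lemma 5.2.** *If $\alpha<-2$, then $H_t\to\infty$ and $\hat H_t\to\infty$ almost surely.*

*Proof.* Here $\nu<0$. The bounded function $f(y)=y^{\nu/2}$ satisfies $Lf\le-cH^{\nu/2-1}$ outside some set $K=\{H\le y_0\}$. By optional stopping, the chain started in $\{H\ge2y_0\}$ reaches $K$ with probability at most $2^{\nu/2}<1$. From $K$, it jumps to $\{H\ge2y_0\}$ with probability bounded away from zero. Hence the expected number of visits to $K$ is finite.

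Summing the drift inequality now gives $\mathbb E\sum_nH_{T_n}^{\nu/2-1}<\infty$, so $H_{T_n}\to\infty$. By Lemma 4.1, the probabilities that $G$ fails in the $n$th block are also summable. The Borel–Cantelli lemma gives $H_t\to\infty$. ∎

**Lemma 5.3.** *As $t\to\infty$, the average $t^{-1}\int_0^t\mathbb Eg(\hat S_u)\,du$ converges*

1. *to $m(g)$, if $\alpha>0$ and $|g|\le CH^q$ for some $q<\nu-1$;*
2. *to $0$, if $\alpha\le0$ and $g$ is bounded and vanishes at infinity.*

*Proof.* Let $\alpha>0$. For bounded $g$, apply the law of large numbers in (b) to $\ell g$ and $\ell$, and then use bounded convergence. For general $g$, choose $\max(1,q+1)<p<\nu$. By (5.1) and (5.2), $\int_0^tM_{p-1}\le C(1+t)$. The contribution of $\{H>\Lambda\}$ is therefore $O(\Lambda^{q+1-p})$, uniformly in $t\ge1$. This proves the first claim.

Let $-2\le\alpha\le0$. By (b), the upper limit of the fraction of time that $\hat S$ spends in a compact set $K$ is at most $m(K)/m(K')$, for every large ball $K'$. Since $m$ is infinite, this fraction tends to zero almost surely. For $\alpha<-2$ the same follows from Lemma 5.2. Bounded convergence proves the second claim. ∎

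### 5.2 Proof of Theorem 3.1

Part 1 is Lemma 5.2. The recurrence in part 2 follows from Lemma 5.1. For compact $K$, the block mean of $1_K$ vanishes at infinity by Lemma 4.1. So $\mu_T(K)\to0$ by (5.4) and Lemma 5.3. For $\alpha>0$, the same two results give
$$\mu_T(B)\to\mu(B):=m(\overline{1_B}).$$
It remains to find the tails.

*The tail of the energy.* Let $\varphi$ be smooth, zero near $0$ and one near $\infty$. Define
$$F(0)=0,\qquad F'(y)=\tfrac32\,y^{\nu-1}\int_y^\infty\varphi(u)u^{-\nu}du .$$
Then $\mathcal GF=\frac23y^\nu(y^{1-\nu}F')'=-\varphi$. Near infinity $F$ is affine. Near zero it equals $c_\varphi y^\nu$, where
$$c_\varphi=\frac3{2\nu}\int_0^\infty\varphi(u)u^{-\nu}du.$$

Put $f_\Lambda(y)=\Lambda^\nu F(y/\Lambda)$. For fixed $\Lambda$ this function is of order $1$, so $m(Lf_\Lambda)=0$ by (5.5). Therefore
$$\Lambda^{\nu-1}m\big(\varphi(H/\Lambda)\big)=m\big(Lf_\Lambda-\mathcal Gf_\Lambda(H)\big).$$
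The functions $f_\Lambda$ are also of order $\nu$ uniformly in $\Lambda$. By Proposition 4.5, the last integrand is dominated by the $m$-integrable function $CH^{\nu-1-2\varepsilon}$. It converges pointwise to $c_\varphi L(y^\nu)$, so the right side tends to $c_\varphi J$.

Approximating $1_{(1,\infty)}$ from above and below by such $\varphi$, we obtain
$$m(\sqrt H>x)\sim A'x^{-\alpha},\qquad A'=\frac{6J}{\alpha(\alpha+2)}. \tag{5.6}$$

*The tail of the state.* We use the truncation argument of Breiman (1965). Draw $s$ from $m$, and observe $X$ at a uniform time in the block started from $s$. This gives the first marginal of $\mu$. By Lemma 4.2, the conditional moments of $X/v$ are bounded in $s$, and they tend to those of $U$ as $v\to\infty$. Hence the conditional distribution functions converge uniformly to that of $U$.

For $0<w<1$, (5.6) now gives
$$x^\alpha\,\mathbb P(X>x,\ v>wx)\to A'\int_1^\infty\mathbb P(U>1/u)\,\alpha u^{-\alpha-1}du=\frac{A'}{2(\alpha+1)} .$$
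For an even integer $k>\alpha$, Markov's inequality and (5.6) give
$$x^\alpha\,\mathbb P(|X|>x,\ v\le wx)\le Cx^{\alpha-k}\,m(v^k;\,v\le wx)\le Cw^{k-\alpha}.$$
Let $w\to0$. The left tail is treated in the same way, and the theorem follows with
$$A=\frac{3J}{\alpha(\alpha+1)(\alpha+2)}.\qquad∎$$

### 5.3 Proof of Theorem 3.2

By Lemma 4.2, the block mean of $X^2$ is $H/3+O(H^{7/8})$. The error in (5.4) is $O(M_{7/4}(T))$. From (5.3) and Hölder's inequality we obtain, for $T\ge1$,
$$\mathbb E\int_0^TX_t^2\,dt=\tfrac13\mathcal I(T)+O\big(T^{1/8}\mathcal I(T)^{7/8}\big).$$
Thus
$$R(T)\sim\mathcal I(T)/3\quad\text{whenever }\mathcal I(T)/T\to\infty. \tag{5.7}$$

*The case $\alpha<0$.* We have $L(y)=|\alpha|/3+O(H^{-2\varepsilon})$. By (5.2) and Lemma 5.3, $M_1(t)\sim|\alpha|t/3$. Now apply (5.7).

*The case $\alpha=0$.* The function $f(y)=y\log y$ is of order $1+\varepsilon$, and $Lf=2/3+O(H^{-\varepsilon})$. By (5.2), (5.3) and Lemma 5.3,
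$$\mathbb E[\hat H_t\log\hat H_t]\sim2t/3.$$
Fix $0<w<1$. Since $M_2(t)=O(t^2)$, the event $\{\hat H_t\notin[t^{1-w},t^{1+w}]\}$ contributes $O(t^{1-w}\log t)$ to this expectation and to $M_1(t)$. Letting $w\to0$ gives $M_1(t)\sim2t/(3\log t)$. Again (5.7) applies.

*The case $0<\alpha\le2$.* By (5.6), $m(H)=\infty$. Applying Lemma 5.3 to truncations of $H$ shows that $\mathcal I(T)/T\to\infty$.

The same lemma applies to $L(y^\nu)=O(H^{\nu-1-2\varepsilon})$, so (5.2) gives $M_\nu(t)\sim Jt$. For integers $k\ge1$, (5.1) and (5.2) give inductively
$$M_{\nu+k}(t)\sim\tfrac23k(\nu+k)\int_0^tM_{\nu+k-1}(u)\,du\sim Jt^{k+1}\Big(\frac23\Big)^k\frac{\Gamma(\nu+1+k)}{(k+1)\Gamma(\nu+1)} .$$
The factor after $Jt^{k+1}$ equals $\mathbb E\xi^k$, where $\xi$ is $2/3$ times the product of independent Gamma$(\nu+1,1)$ and uniform$(0,1)$ variables. The law of $\xi$ is determined by its moments. Hence the measures
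$$(Jt)^{-1}\,\mathbb E\big[\hat H_t^\nu;\ \hat H_t/t\in\cdot\,\big] \tag{5.8}$$
converge to it weakly and with all moments.

Suppose $\alpha<2$. Then $M_2(T)\sim J\,\mathbb E[\xi^{2-\nu}]\,T^{3-\nu}$. On the other hand, (5.1) and (5.2) give $M_2(T)\sim\frac43(2-\nu)\mathcal I(T)$. By (5.7),
$$R(T)\sim\frac{J\,\mathbb E\xi^{2-\nu}}{4(2-\nu)}\,T^{2-\alpha/2}.$$

Suppose $\alpha=2$. The function $f(y)=y^2\log y$ is of order $2+\varepsilon$, and $Lf=\frac43H+O(H^{1-\varepsilon})$. Since $M_2(T)=O(T)$, (5.2) gives
$$\tfrac43\mathcal I(T)\sim\mathbb Ef(\hat H_T)=M_2(T)\log T+\mathbb E\big[\hat H_T^2\log(\hat H_T/T)\big].$$
In the last expectation, the positive part contributes at most $M_3(T)/T=O(T)$. For each $w\in(0,1)$, the negative part contributes at most
$$\mathbb E\big[\hat H_T^2;\ \hat H_T<wT\big]\log T+M_2(T)\log(1/w).$$
The limit of (5.8) has no atom at zero, so letting $w\to0$ shows that this contribution is $o(T\log T)$. Thus $R(T)\sim\frac14JT\log T=2AT\log T$.

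*The case $\alpha>2$.* Lemma 5.3 gives $\mathcal I(T)=O(T)$, and hence $M_2(T)=O(T)$. Applying Lemma 4.1 in the last block, we get
$$\mathbb E|X_T|^3\le CM_{3/2}(T)=o(T).$$
So the boundary terms in (2.2) are $o(T)$.

Let $g_t\ge0$ be the integrand in (2.2). Its block mean is $O(H)$, so the error in (5.4) is $O(M_{7/4}(T))=o(T)$. Lemma 5.3 yields $R(T)/T\to m(\bar g)<\infty$.

From any state with $x>\delta$ and $x+\gamma q<-r$, we have $\beta_t=\theta_1$ and $X_t>\delta$ for small $t$. Thus $\bar g>0$ on a nonempty open set. Since $m$ is equivalent to Lebesgue measure, $m(\bar g)>0$. ∎

### 5.4 Proof of Proposition 3.3

On the $k$th window let $Y_t=X_t-z_k$. Write $x_k=X_{\tau_k}$ and $y_k=x_k-z_k$. By (1.1), $-z_{k+1}$ is the average of $Y$ over this window.

Let $c=\min(a_0,a_1)/2$ and $\Xi_t=\sup_{u\le t}\big(|W_t-W_u|-c(t-u)\big)$. All moments of $\Xi_t$ are bounded in $t$. Consider the last zero of $Y$ before $t$ in the window, or the time $\tau_k$ if there is none. This gives
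$$\pm Y_t\le\big(\pm y_k-c(t-\tau_k)\big)^++\Xi_t .$$
Consequently, up to additive errors bounded in every $L^p$ uniformly in $k$,
$$|x_{k+1}|\le\max(|x_k|,|z_k|),\qquad |z_{k+1}|\le|x_k|+|z_k|, \tag{5.9}$$
$$|x_{k+1}|\le|z_k|+C2^{-k}y_k^2,\qquad |z_{k+1}|\le C2^{-k}y_k^2. \tag{5.10}$$

Let $\phi=(1+\sqrt5)/2$. By (5.9), $\max(\phi|x_k|,|z_k|)$ grows by at most a factor $\phi$ per step, up to these errors. So $x_k$ and $z_k$ are $O(\phi^k)$ in every $L^p$. By (5.10), a bound $O(w^k)$ in every $L^p$ improves to $O(\max(1,w^2/2)^k)$. Since $(\phi^2/2)^2/2<1$, two improvements show that $x_k$, $z_k$ and $Y_t$ are bounded in every $L^p$.

For $t$ in the $k$th window, (2.1) gives
$$\int_{\tau_k}^t(Y_u+\delta)\,du=u_1(y_k)-u_1(Y_t)+\int_{\tau_k}^tu_1'(Y_u)\,dW_u .$$
It follows that
$$\mathbb E(z_{k+1}-\delta)^2\le C2^{-k},\qquad \mathbb E\Big[(z_k-\delta)\int_{\tau_k}^t(Y_u+\delta)\,du\Big]=O(1).$$
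In the same way, $u_2$ gives $\mathbb E\int_{\tau_k}^t\big((Y_u+\delta)^2-\eta\big)du=O(1)$.

Since $X=(Y+\delta)+(z_k-\delta)$, each window, and each initial part of a window, contributes $O(1)$ to the regret. Only $O(1+\log T)$ windows meet $[0,T]$. ∎

## References

Ankirchner, S., Kallsen, J., Christensen, S., Le Borne, P. and Perko, S. (2024). Learning to steer with Brownian noise. arXiv:2410.03221.

Beneš, V. E., Shepp, L. A. and Witsenhausen, H. S. (1980). Some solvable stochastic control problems. *Stochastics* 4.

Breiman, L. (1965). On some limit theorems similar to the arc-sin law. *Theory Probab. Appl.* 10.

Chitour, Y. (2001). On the $L^p$-stabilization of the double integrator subject to input saturation. *ESAIM Control Optim. Calc. Var.* 6.

Denisov, D., Korshunov, D. and Wachtel, V. (2013). Potential analysis for positive recurrent Markov chains with asymptotically zero drift: power-type asymptotics. *Stochastic Process. Appl.* 123.

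Gürbüzbalaban, M., Şimşekli, U. and Zhu, L. (2021). The heavy-tail phenomenon in SGD. *Proc. ICML*.

Hairer, M. (2009). How hot can a heat bath get? *Comm. Math. Phys.* 292.

Lamperti, J. (1960). Criteria for the recurrence or transience of stochastic process. I. *J. Math. Anal. Appl.* 1.

Meyn, S. P. and Tweedie, R. L. (1994). State-dependent criteria for convergence of Markov chains. *Ann. Appl. Probab.* 4.

Meyn, S. P. and Tweedie, R. L. (2009). *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press.

Pang, G., Yao, D. and Yin, H. (2026). Data-driven Brownian reflection control. arXiv:2609.03870.

Shi, G. and Saberi, A. (2002). On the input-to-state stability (ISS) of a double integrator with saturated linear control laws. *Proc. American Control Conference*.

Stoorvogel, A. A. and Saberi, A. (2008). On external semi-global stochastic stabilization of a double integrator with input saturation. *Proc. 47th IEEE CDC*.

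Stoorvogel, A. A., Weiland, S. and Saberi, A. (2004). On stabilization of linear systems with stochastic disturbances and input saturation. *Proc. 43rd IEEE CDC*.

Tyan, F. and Bernstein, D. S. (1999). Global stabilization of systems containing a double integrator using a saturated linear controller. *Int. J. Robust Nonlinear Control* 9.
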